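# A Gaussian isoperimetric inequality for maps, and sharp bounds on the expressivity of bi-Lipschitz normalizing flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator with a bounded Lipschitz constant must place some mass between the modes of its target. We determine how much. Let $w(P)$ be the largest value of $\mathbb E\langle X,Z\rangle$ over the couplings of $X\sim P$ with a standard Gaussian $Z$. Every target $P$ lies within Total Variation distance $w(P)/L$ of an $L$-Lipschitz image of the Gaussian. For every discrete target, this is the exact first-order error as $L\to\infty$. Bi-Lipschitz flows attain the same error on narrow Gaussian mixtures, with a logarithmic number of residual blocks.

The lower bound comes from our main theorem: among all maps that send a Gaussian measure to a given law, the optimal transport map minimizes the mean nuclear norm of the Jacobian. This contains the Gaussian isoperimetric inequality and the multi-bubble inequality of Milman and Neeman. It also solves the Gaussian partition problem for all Euclidean surface tensions.

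## 1 Introduction

A push-forward model generates data as $G(Z)$, where $Z$ is a standard Gaussian vector. Its stability is usually controlled by a constraint
$$|G(z_1)-G(z_2)|\le L\,|z_1-z_2|\qquad\text{for all }z_1,z_2 .$$
In a normalizing flow, $G$ is invertible and $G^{-1}$ is constrained as well.

These constraints have a cost. Tanielian et al. (2020), Verine et al. (2022), Salmona et al. (2022) and Issenhuth et al. (2023) all exhibit targets on which the error is bounded from below. Verine et al. use their bounds to rule out networks that are too shallow for a given dataset. Such bounds leave two questions open: what is the best achievable error, and which constants and depth are sufficient?

For a target with separated modes, the first question is isoperimetric. The generator divides the latent space into one cell per mode, and a wall between two cells costs its Gaussian area times the distance between the two modes. With two modes, the best partition is given by the Gaussian isoperimetric inequality. With equidistant modes, it is given by the multi-bubble theorem of Milman and Neeman (2022). To our knowledge, the problem for general configurations was open.

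We solve it by proving that, for all maps $G:\mathbb R^n\to\mathbb R^d$,
$$\mathbb E\,\|DG(Z)\|_*\ \ge\ w\big(\text{law of }G(Z)\big),$$
with equality for gradients of convex functions. This is Theorem 1, our main contribution. Its proof uses no regularity theory for minimal surfaces. Theorems 3 and 4 identify $w(P)/L$ as the optimal error, and Theorem 6 treats bi-Lipschitz flows. The upper bounds hold at finite $L$. The matching lower bound is asymptotic, and it concerns singular targets and targets with narrow modes.

**Outline of the paper.** Section 2 sets the notation. Section 3 states the results and compares them with earlier work. Section 4 derives sufficient depths, Section 5 examines remedies, and Section 6 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Generators and bi-Lipschitz normalizing flows

We write $\gamma_n$, or simply $\gamma$, for the standard Gaussian measure on $\mathbb R^n$ and for its density. The letter $Z$ denotes a standard Gaussian vector. A *generator* is a map $G:\mathbb R^n\to\mathbb R^d$, and its model distribution is $G_\#\gamma_n$. Targets $P^*$ live on $\mathbb R^d$ and have a finite second moment.

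An $(L_1,L_2)$-*bi-Lipschitz flow* is an $L_1$-Lipschitz bijection $F$ of $\mathbb R^d$ whose generator $F^{-1}$ is $L_2$-Lipschitz. A *residual block* is a map $\mathrm{Id}+g$ with $\mathrm{Lip}(g)<1$.

### 2.2 Assessing the expressivity

With $\mathcal D_{\rm TV}(P,P')=\sup_A|P(A)-P'(A)|$, the best achievable error is
$$\mathcal E_n(P^*,L)=\inf\big\{\mathcal D_{\rm TV}(P^*,G_\#\gamma_n):\ \mathrm{Lip}(G)\le L\big\}.$$
The same infimum over $(L_1,L_2)$-bi-Lipschitz flows is written $\mathcal E_{\rm flow}(P^*,L_1,L_2)$. It is at least $\mathcal E_n(P^*,L_2)$ for all $n\ge d$.

**Definition (Width of a distribution).** For a distribution $P$ on $\mathbb R^d$,
$$w(P)=\sup\big\{\mathbb E\langle X,Z\rangle:\ X\sim P,\ Z\sim\gamma_d\big\}.$$
We write $w(X)$ for the width of the law of $X$.

This functional goes back to Fernique's work on Gaussian processes. By Brenier's theorem (1991), there is a convex $\varphi$ with $(\nabla\varphi)_\#\gamma_d=P$, and $X=\nabla\varphi(Z)$ attains the supremum. If $P$ is supported in a set $K$, then $w(P)$ is at most the Gaussian width $W(K)=\mathbb E\sup_{a\in K}\langle a,Z\rangle$.

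The width is positively homogeneous. It is unchanged by translations and by isometric embeddings into larger spaces. Let $\|A\|_*$ be the nuclear norm, that is, the sum of the singular values. Then
$$w(X+X')\le w(X)+w(X'),\qquad |w(X)-w(X')|\le\sqrt d\,\|X-X'\|_{L^2},\qquad w(AZ)\le\|A\|_* .\tag{1}$$
The first two inequalities follow by gluing couplings and applying Cauchy–Schwarz. The third holds because the cross-covariance of two standard Gaussian vectors has operator norm at most $1$.

Finally, if $G$ has locally bounded variation, then $DG$ is a matrix-valued measure, and we set
$$V(G)=\int\Big\|\frac{dDG}{d|DG|}(x)\Big\|_*\,\gamma(x)\,d|DG|(x).$$
For Lipschitz maps, $V(G)=\mathbb E\|DG(Z)\|_*$.

## 3 Sharp bounds on the TV distance

### 3.1 An isoperimetric inequality for maps

The first theorem says how much a generator has to stretch the latent space, on average, to produce a given law.

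**Theorem 1 (Optimal transport maps stretch the least).** *Let $n,d\ge1$, and let $G\in L^2(\gamma_n;\mathbb R^d)$ have locally bounded variation. Then*
$$V(G)\ \ge\ w(G_\#\gamma_n).$$
*Equality holds when $n=d$ and $G$ is the gradient of a convex function.*

The proof is in Appendix A.1. We first let the covariance of the Gaussian vary in the definition of $w$, and show that the width is concave in that covariance. Concavity is a local property, so it can be checked by a second-order computation. It then gives a global inequality, which makes the width monotone along the Ornstein–Uhlenbeck semigroup. The two ends of the semigroup are the two sides of the theorem.

Applied to a piecewise constant map, Theorem 1 solves the partition problem of the introduction.

**Corollary 2 (Power diagrams are optimal Gaussian partitions).** *Let $a_1,\dots,a_N\in\mathbb R^d$ be distinct. Let $A_1,\dots,A_N$ partition $\mathbb R^n$ into sets of locally finite perimeter, with reduced boundaries $\partial^*A_i$ and masses $\gamma_n(A_i)=p_i>0$. Then*
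$$\sum_{i<j}|a_i-a_j|\int_{\partial^*A_i\cap\partial^*A_j}\gamma\,d\mathcal H^{n-1}\ \ge\ w\Big(\sum_ip_i\delta_{a_i}\Big).$$
*If $n\ge d$, equality is attained by the cells $\{x:\ i\text{ maximizes }\langle a_i,x\rangle-b_i\}$, where $\mathbb R^d\subset\mathbb R^n$ and the $b_i$ are chosen to give the masses $p_i$.*

Indeed, the left-hand side is $V(\sum_ia_i\mathbf 1_{A_i})$, and the cells described are those of the Brenier map.

### 3.2 The optimal error of a Lipschitz generator

The width bounds the error for every target.

**Theorem 3 (The error is at most $w/L$).** *For every $P^*$, every $L>0$ and every $n\ge d$,*
$$\mathcal E_n(P^*,L)\le \frac{w(P^*)}{L}.$$

The generator we construct is monotone. Wherever it makes an error, its Jacobian has an eigenvalue equal to $L$. The mean trace of this Jacobian is at most $w(P^*)$, so errors are rare. Details are in Appendix A.2.

Conversely, a generator can vary only where its output misses a discrete target. Theorem 1 says how much it has to vary.

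**Theorem 4 (The bound $w/L$ is exact to first order).** *Suppose that each coordinate marginal of $P^*$ is singular with respect to Lebesgue measure, as is the case when $P^*$ is discrete. Then, for every $n$,*
$$\liminf_{L\to\infty}L\,\mathcal E_n(P^*,L)\ge w(P^*).$$
*Hence $L\,\mathcal E_n(P^*,L)\to w(P^*)$ for every $n\ge d$.*

Modes with a positive extent can be collapsed to points.

**Corollary 5 (Separated modes of any shape).** *Let $P^*$ be concentrated on Borel sets $M_1,\dots,M_N$ with masses $p_i$. Let $a_1,\dots,a_N$ be distinct points of a Euclidean space with $|a_i-a_j|\le\mathrm{dist}(M_i,M_j)$. Then, for every $n$,*
$$\liminf_{L\to\infty}L\,\mathcal E_n(P^*,L)\ge w\Big(\sum_ip_i\delta_{a_i}\Big).$$

Both statements are proved in Appendix A.3.

### 3.3 The optimal error of a bi-Lipschitz flow

A flow always produces a density, so we consider data with added noise, $\mu_\sigma=\mu*\mathcal N(0,\sigma^2I)$.

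**Theorem 6 (Shallow flows fit every smoothed target).** *Let $\mu$ be supported in a compact convex set $K\subset\mathbb R^d$. Let $L_2>\sigma>0$ and $\Lambda=L_2-\sigma$. There is a $(1/\sigma,L_2)$-bi-Lipschitz flow $F$ such that*
$$\mathcal D_{\rm TV}(\mu_\sigma,F^{-1}_\#\gamma_d)\le\frac1\Lambda\min\Big\{W(K),\ \ w(\mu)+\mathrm{diam}(K)\sqrt{d\,W(K)/\Lambda}\Big\}.$$
*Moreover, $F$ is a composition of one scalar multiplication and $1+\lceil\log_2(1+2L_2/\sigma)\rceil$ residual blocks with $\mathrm{Lip}(g)\le\frac12$.*

For narrow modes this matches the lower bound, so invertibility costs nothing at first order.

**Corollary 7 (Narrow Gaussian mixtures).** *Let $\mu$ be finitely supported and let $n\ge d$. If $L_2\to\infty$ and $\sigma^2\log L_2\to0$, then*
$$L_2\,\mathcal E_{\rm flow}(\mu_\sigma,1/\sigma,L_2)\to w(\mu)\qquad\text{and}\qquad L_2\,\mathcal E_n(\mu_\sigma,L_2)\to w(\mu).$$

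The proofs are in Appendix A.4.

### 3.4 Comparison to related work

**Isoperimetry.** For $d=1$, Theorem 1 is the Gaussian isoperimetric inequality of Sudakov–Tsirelson and Borell, in the rearrangement form of Ehrhard (1984). For the vertices of a regular simplex, Corollary 2 is the inequality of Milman and Neeman (2022). They analyze minimizing clusters by geometric measure theory, and they also prove uniqueness, which we do not address. Corollary 2 allows any number of cells and any Euclidean distances as tensions. For three cells, it covers all positive tensions that satisfy the triangle inequality.

**Methods.** Our semigroup step follows the scalar argument of Bakry and Ledoux (1996), and Lemma 8 uses the $L^2$ method of Hörmander (1965). For the regular simplex, the first two identities in (5) appear in Milman and Neeman's work. Inequality (6) is a stability estimate, close to the stability of flat partitions proved by Milman and Xu (2025). The new ingredients are the estimate with an arbitrary Hessian weight and the passage from stability to global minimality through concavity in the covariance.

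The generator of Theorem 3 is the convex-order projection of Gozlan and Juillet (2020). Theorem 6 uses the regularization of Lasry and Lions (1986). Factorizations into near-identity layers were studied by Bartlett et al. (2018).

**Generative models.** Verine et al. (2022) test the model on one set at a time. Tanielian et al. (2020) and Salmona et al. (2022) use the two-set isoperimetric inequality, and Issenhuth et al. (2023) use the multi-bubble theorem. The loss from treating all distances as equal can be large. For the uniform law on $\{0,1\}^d$, the multi-bubble theorem with the minimal distance gives an error of order $\sqrt d/L$. The true first-order error is $d/(\sqrt{2\pi}L)$.

On the positive side, Mikulincer and Shenfeld (2023) transport $\gamma_d$ exactly onto $\mu_\sigma$, with a Lipschitz constant exponential in $\mathrm{diam}(K)^2/\sigma^2$. Iske and Schönlieb (2026) study approximation by bi-Lipschitz flows through diffusions. Theorem 6 shows that $L_2=\sigma+W(K)/\varepsilon$ suffices for an error $\varepsilon$.

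## 4 Choosing the depth and the Lipschitz constants

For data in $K=[0,1]^d$ we have $W(K)=d/\sqrt{2\pi}$. Every such distribution, smoothed at level $\sigma$, is therefore fitted to accuracy $\varepsilon$ with
$$L_1=\frac1\sigma,\qquad L_2=\sigma+\frac{d}{\sqrt{2\pi}\,\varepsilon},\qquad\text{and }O\Big(\log\frac d{\sigma\varepsilon}\Big)\text{ blocks}.$$
The uniform law on $\{0,1\}^d$ has width $d/\sqrt{2\pi}$. By Corollary 7, this coefficient cannot be lowered in a bound valid for all $\sigma$ and $\varepsilon$.

For $\sigma=1/256$ and $\varepsilon=0.01$, the formulas give the following values.

| Image format | $d$ | $L_1$ | $L_2$ | Sufficient number of blocks |
|---|---|---|---|---|
| MNIST | 784 | 256 | $3.2\times10^4$ | 25 |
| CIFAR10 | 3072 | 256 | $1.3\times10^5$ | 27 |

The residual branches here are arbitrary $\frac12$-Lipschitz maps. We make no claim about the size of the networks that represent them, or about training.

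## 5 Discussion of potential remedies

In the regime of Corollary 7, neither enlarging the latent dimension beyond $d$ nor giving up invertibility changes the leading term of the error. A latent covariance bounded by $\tau^2I$ can be absorbed into the generator, so at best it replaces $L$ by $\tau L$.

Two options remain. One is to raise $L_2$, where each doubling costs about one more block. The other is to use a multimodal latent distribution, as Verine et al. suggest. Theorem 1 does not apply to such a latent distribution.

## 6 Conclusion

The width $w(P^*)$ is the least average stretching needed to generate $P^*$ from a Gaussian. Divided by $L$, it bounds the TV error for every target. It gives the exact leading term for discrete targets and narrow mixtures, including when the model is a bi-Lipschitz flow. We leave open the classification of the equality cases in Theorem 1, and the exact constant for extended modes whose mutual distances are not Euclidean.

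## Appendix A Proofs

### A.1 Proof of Theorem 1

#### An estimate with a Hessian weight

For matrices, $\langle A,A'\rangle=\operatorname{tr}(A^TA')$.

**Lemma 8.** *Let $\varphi$ be smooth on $\mathbb R^r$, and suppose that $S=\nabla^2\varphi$ satisfies $cI\le S\le CI$ for some $c>0$. Let $B$ be a constant symmetric matrix. There is $Y\in L^2(\gamma;\mathbb R^r)$ such that $S(Bx+Y)$ is curl-free in the sense of distributions and*
$$\int\langle SY,Y\rangle\,d\gamma\le\int\operatorname{tr}(BSB)\,d\gamma .$$

*Proof.* The adjoint of $\partial_k$ in $L^2(\gamma)$ is $\partial_k^*=x_k-\partial_k$, and $\partial_k\partial_l^*-\partial_l^*\partial_k=\mathbf 1_{k=l}$.

Let $\mathcal A$ be the Hilbert space of antisymmetric matrix fields in $L^2(\gamma)$, with inner product
$$(\Omega,\Omega')_S=\int\operatorname{tr}(\Omega^TS\Omega')\,d\gamma=\frac12\int\langle S\Omega+\Omega S,\Omega'\rangle\,d\gamma .$$
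For $\Omega\in\mathcal A$, put $\omega=S\Omega+\Omega S$ and define the distributions
$$(\delta\Omega)_i=\sum_k\partial_k^*\Omega_{ik},\qquad(\mathcal C\Omega)_{jkl}=\partial_j\omega_{kl}+\partial_k\omega_{lj}+\partial_l\omega_{jk}\quad(j<k<l).$$
Thus $\mathcal C\Omega$ is the exterior derivative of the 2-form $\omega$.

*Step 1: an identity.* Let $\Omega$ be smooth and compactly supported, and let $X=\delta\Omega$. In this step we sum over repeated indices. The tensor $\partial_kS_{ij}$ is fully symmetric, so $\Omega_{ik}\partial_kS_{ij}=0$. Hence
$$\int S_{ij}X_iX_j\,d\gamma=\int\Omega_{ik}S_{ij}\,\partial_kX_j\,d\gamma=\int\Omega_{ik}S_{ij}\big(\Omega_{jk}+\partial_l^*\partial_k\Omega_{jl}\big)\,d\gamma .$$
Integrate by parts once more, and use $\partial_lS_{ij}\,\partial_k\Omega_{jl}=0$. This gives
$$\int\langle S\,\delta\Omega,\delta\Omega\rangle\,d\gamma=\|\Omega\|_S^2+\int R\,d\gamma,\qquad R=S_{ij}\,\partial_l\Omega_{ik}\,\partial_k\Omega_{jl}.\tag{2}$$

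*Step 2: a lower bound on $R$.* Fix a point. Both $R$ and $|\mathcal C\Omega|^2$ are invariant under rotations of the coordinates, so we may assume $S=\mathrm{diag}(s_1,\dots,s_r)$ at that point. Then
$$R=\sum_{j,k,l}s_j\,\partial_l\Omega_{jk}\,\partial_k\Omega_{jl}.$$
Terms with $j\in\{k,l\}$ vanish, and terms with $k=l$ are nonnegative.

For a triple $j<k<l$, put $\alpha_j=\partial_j\Omega_{kl}$, $\alpha_k=\partial_k\Omega_{lj}$, $\alpha_l=\partial_l\Omega_{jk}$, and
$$\pi(t)=s_j(\alpha_k+t)(\alpha_l+t)+s_k(\alpha_l+t)(\alpha_j+t)+s_l(\alpha_j+t)(\alpha_k+t).$$
The six terms of $R$ with these three indices add up to $-2\pi(0)$. In $(\mathcal C\Omega)_{jkl}$, the third derivatives of $\varphi$ cancel in pairs, which leaves
$$(\mathcal C\Omega)_{jkl}=(s_k+s_l)\alpha_j+(s_l+s_j)\alpha_k+(s_j+s_k)\alpha_l=\pi'(0).$$

The quadratic $\pi$ has leading coefficient $s_j+s_k+s_l\ge3c$. It is nonpositive when $-t$ is the median of $\alpha_j,\alpha_k,\alpha_l$. Its discriminant is therefore nonnegative, so $\pi(0)\le\pi'(0)^2/(12c)$. Summing over triples and using (2), we obtain
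$$\|\Omega\|_S^2\le\int\langle S\,\delta\Omega,\delta\Omega\rangle\,d\gamma+\frac1{6c}\int|\mathcal C\Omega|^2\,d\gamma .\tag{3}$$

Inequality (3) extends to all $\Omega\in\mathcal A$ for which $\delta\Omega$ and $\mathcal C\Omega$ lie in $L^2(\gamma)$. First multiply $\Omega$ by cutoffs $\chi(x/\rho)$. The commutator terms are $O(|\Omega|/\rho)$, since $S$ is bounded. Then mollify. By Friedrichs' lemma, mollifications of a compactly supported field converge in the graph norm of any first-order operator with smooth coefficients.

*Step 3: duality.* Let $\mathcal N=\{\Omega\in\mathcal A:\mathcal C\Omega=0\}$, a closed subspace. Let $u$ be a smooth vector field with bounded derivative. The equation $S\Omega_u+\Omega_uS=Du-Du^T$ has a unique solution $\Omega_u$, which is bounded and antisymmetric. It lies in $\mathcal N$, because exact forms are closed. Moreover,
$$(\Omega_u,\Omega)_S=\int\langle Du,\Omega\rangle\,d\gamma\qquad\text{for all }\Omega\in\mathcal A .$$

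Let $\Omega\in\mathcal A$ be smooth and compactly supported, and let $\Omega_1$ be its orthogonal projection on $\mathcal N$. For every $u$ as above,
$$\int\langle u,\delta\Omega\rangle\,d\gamma=\int\langle Du,\Omega\rangle\,d\gamma=\int\langle Du,\Omega_1\rangle\,d\gamma .\tag{4}$$
Taking $u$ compactly supported shows that $\delta\Omega_1=\delta\Omega$. So (3) gives $\|\Omega_1\|_S^2\le\int\langle S\,\delta\Omega,\delta\Omega\rangle\,d\gamma$.

Now take $u=B\nabla\varphi$, so that $Du=BS$. By (4) and Cauchy–Schwarz,
$$\Big|\int\langle B\nabla\varphi,\delta\Omega\rangle\,d\gamma\Big|^2\le\int\operatorname{tr}(BSB)\,d\gamma\cdot\int\langle S\,\delta\Omega,\delta\Omega\rangle\,d\gamma .$$
The Riesz theorem provides $Y$, with the stated norm bound, such that $\int\langle SY-B\nabla\varphi,\delta\Omega\rangle\,d\gamma=0$ for all such $\Omega$. This says that $SY-B\nabla\varphi$ is curl-free. Adding $\nabla\langle Bx,\nabla\varphi\rangle=B\nabla\varphi+SBx$ finishes the proof. ∎

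#### Concavity in the covariance

Let $a_0,\dots,a_r\in\mathbb R^r$ be affinely independent, with convex hull $\Delta$, and let $h(x)=\max_i\langle a_i,x\rangle$. For $\Sigma$ positive definite and $m\in\operatorname{int}\Delta$, define
$$U(y,\Sigma)=\mathbb E\,h(y+\Sigma^{1/2}Z),\qquad\Phi(m,\Sigma)=\min_y\big[U(y,\Sigma)-\langle m,y\rangle\big].$$

The function $U$ is smooth and solves the heat equation $\partial_\Sigma U=\frac12\nabla_y^2U$. Its Hessian in $y$ is positive definite, since the convex function $h$ is not affine along any direction. Since $U\ge h$, the bracket is coercive. The minimizer $y(m,\Sigma)$ is thus unique, and it is smooth by the implicit function theorem.

Write $\Phi(m)=\Phi(m,I)$, $y=y(m,I)$ and $H=H(m)=\nabla_y^2U(y,I)$. Then
$$\Phi(m)=\operatorname{tr}H,\qquad\nabla^2\Phi(m)=-H^{-1},\qquad\partial_\Sigma\Phi(m,I)=\tfrac12H.\tag{5}$$
The last two formulas are the usual derivatives of a Legendre transform. For the first, let $X=\nabla h(y+Z)$, which has mean $m$. Since $h(y+Z)=\langle X,y+Z\rangle$, we get $\Phi(m)=\mathbb E\langle X,Z\rangle$. This equals $\operatorname{tr}H$ by Gaussian integration by parts.

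Any $\Delta$-valued $X'$ with mean $m$ satisfies $\langle X',y+Z\rangle\le h(y+Z)$, and hence $\mathbb E\langle X',Z\rangle\le\Phi(m)$. Therefore **$\Phi(m)$ is the width of the unique law on $\{a_0,\dots,a_r\}$ with mean $m$.**

**Lemma 9.** *The function $\Sigma\mapsto\Phi(m,\Sigma)$ is concave.*

*Proof.* A linear change of variables replaces $\Delta$ by another simplex and any given $\Sigma$ by $I$. It thus suffices to show that $t\mapsto\Phi(m,I+tB)$ has a nonpositive second derivative at $0$, for every symmetric $B$.

Let $\varphi(x)=h(y+x)$. Its gradient equals $a_i$ on an open convex cell, and the $r+1$ cells cover $\mathbb R^r$ up to a null set. Its Hessian $\mathbf S$ is a positive semidefinite measure. For continuous vector fields $f,g$ of polynomial growth, write
$$[f,g]=\sum_{i,j}\int f_i\,g_j\,\gamma\,d\mathbf S_{ij}.$$
We claim that some constant vector $v$ satisfies
$$[Bx-v,\,Bx-v]\le\operatorname{tr}(BHB).\tag{6}$$

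Mollify $\varphi$ with a compactly supported kernel at scale $\epsilon\le1$, and add $\epsilon|x|^2/2$. The resulting Hessians $S_\epsilon$ satisfy the hypothesis of Lemma 8 and converge weakly to $\mathbf S$. Since $\varphi$ is convex and Lipschitz, their masses on unit balls are uniformly bounded. Hence $\int\langle S_\epsilon f,g\rangle\,d\gamma\to[f,g]$.

Let $Y_\epsilon$ be given by Lemma 8, and let $\xi_\epsilon=S_\epsilon(Bx+Y_\epsilon)$. Then
$$\limsup_{\epsilon\to0}\int\langle S_\epsilon Y_\epsilon,Y_\epsilon\rangle\,d\gamma\le\operatorname{tr}(BHB).\tag{7}$$
By Cauchy–Schwarz, for every Borel set $E$,
$$\int_E|f|\,|\xi_\epsilon|\,d\gamma\le C\Big(\int_E|f|^2\operatorname{tr}S_\epsilon\,d\gamma\Big)^{1/2},$$
with $C$ independent of $\epsilon$, $E$ and $f$. This bound has three consequences.

- A subsequence of $\xi_\epsilon\,dx$ converges weakly to a locally finite curl-free measure $\xi$.
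- The convergence also holds against $f\gamma$ for continuous $f$ of polynomial growth, because the tails are uniformly small.
- The measure $\xi$ vanishes on the open cells, where $S_\epsilon\to0$ locally uniformly.

So $\xi$ is the gradient of a function of locally bounded variation that is constant on each cell. The $a_i$ are affinely independent, so this function equals $\langle v,\nabla\varphi\rangle$ plus a constant, for some vector $v$. Thus $\xi=\mathbf Sv$.

Put $f=Bx-v$. Since $S_\epsilon Y_\epsilon=\xi_\epsilon-S_\epsilon Bx$, we have $\int\langle S_\epsilon Y_\epsilon,f\rangle\,d\gamma\to-[f,f]$. Cauchy–Schwarz and (7) give $[f,f]^2\le\operatorname{tr}(BHB)\,[f,f]$. This proves (6).

Now consider
$$J(t)=U\big(y-\tfrac t2v,\ I+tB\big)-\big\langle m,\,y-\tfrac t2v\big\rangle .$$
We have $J(t)\ge\Phi(m,I+tB)$, with equality at $t=0$. It is therefore enough to show that $J''(0)\le0$. At $(y,I)$,
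$$\partial_{ij}U=\int\gamma\,d\mathbf S_{ij},\qquad\partial_{ijk}U=\int x_k\,\gamma\,d\mathbf S_{ij},\qquad\partial_{ijkl}U=\int(x_kx_l-\mathbf 1_{k=l})\,\gamma\,d\mathbf S_{ij}.$$
By the heat equation, with repeated indices summed,
$$\begin{aligned}4J''(0)&=B_{ik}B_{jl}\,\partial_{ijkl}U-2v_iB_{jk}\,\partial_{ijk}U+v_iv_j\,\partial_{ij}U\\&=[Bx-v,\,Bx-v]-\operatorname{tr}(BHB)\ \le\ 0.\qquad∎\end{aligned}$$

**Lemma 10.** *Let $g:\mathbb R^n\to\Delta$ be measurable, with $m=\mathbb E\,g(Z)\in\operatorname{int}\Delta$ and $M=\mathbb E[g(Z)Z^T]$. Then*
$$\operatorname{tr}\big(M^TH(m)^{-1}M\big)\le\Phi(m).$$

*Proof.* Let $A$ be an $r\times n$ matrix and let $\eta>0$. Put $Z''=AZ+\sqrt\eta\,Z'$, where $Z'\sim\gamma_r$ is independent of $Z$. For every $y$ we have $\langle g(Z),y+Z''\rangle\le h(y+Z'')$. Take expectations and minimize over $y$. Then apply Lemma 9 and (5):
$$\operatorname{tr}(A^TM)\le\Phi(m,AA^T+\eta I)\le\operatorname{tr}H+\tfrac12\operatorname{tr}\big(H(AA^T+\eta I-I)\big).$$
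Let $\eta\to0$ and choose $A=H^{-1}M$. ∎

#### Monotonicity along the semigroup

**Lemma 11.** *For every bounded measurable $G:\mathbb R^n\to\mathbb R^d$ and every $s\in(0,1)$,*
$$\int w\Big(G\big(\sqrt{1-s^2}\,x+sZ\big)\Big)\,d\gamma(x)\ \ge\ s\,w(G(Z)).\tag{8}$$

*Proof.* By (1), both sides are continuous in $G\in L^2(\gamma)$. We may thus assume that $G$ takes finitely many values, each with positive probability. After embedding $\mathbb R^d$ in a larger space and perturbing these values, we may assume that they are affinely independent. Restricting to their affine hull, we may assume that they are the vertices of a simplex $\Delta\subset\mathbb R^r$. The case $r=0$ is trivial.

Let $m=\mathbb E\,G(Z)$ and $G_\eta=(1-\eta)G+\eta m$, for $0<\eta<1$. With $s_t=\sqrt{1-e^{-2t}}$, set
$$u_t(x)=\mathbb E\,G_\eta(e^{-t}x+s_tZ),\qquad\Psi(t)=\int\Phi(u_t)\,d\gamma .$$
For $t>0$, the map $u_t$ is smooth with bounded spatial derivatives. It takes values in a fixed compact subset of $\operatorname{int}\Delta$, and it solves $\partial_tu_t=-\sum_k\partial_k^*\partial_ku_t$. Integration by parts and (5) give
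$$\Psi'(t)=\int\operatorname{tr}\big(Du_t^T\,H(u_t)^{-1}Du_t\big)\,d\gamma .$$

Next, $Du_t(x)=(e^{-t}/s_t)\,\mathbb E[g(Z)Z^T]$, where $g(z)=G_\eta(e^{-t}x+s_tz)$ has mean $u_t(x)$. Lemma 10 yields
$$\Psi'(t)\le\frac{e^{-2t}}{s_t^2}\,\Psi(t)=\frac{s_t'}{s_t}\,\Psi(t).$$
So $\Psi(t)/s_t$ is nonincreasing. Its limit at infinity is $\Phi(m)$, and hence $\Psi(t)\ge s_t\Phi(m)$.

Finally, let $\eta\to0$. The function $\Phi$ is bounded and continuous on $\operatorname{int}\Delta$, and this set contains $\mathbb E\,G(e^{-t}x+s_tZ)$ for every $x$. Dominated convergence gives
$$\int\Phi\big(\mathbb E\,G(e^{-t}x+s_tZ)\big)\,d\gamma(x)\ge s_t\,\Phi(m).$$
This is (8), because $\Phi$ computes the width of laws on the vertices. ∎

#### End of the proof

Let $G$ be smooth and compactly supported. As $s\to0$,
$$\frac{G(\sqrt{1-s^2}\,x+sz)-G(x)}s\ \longrightarrow\ DG(x)z\qquad\text{in }L^2(\gamma\otimes\gamma),$$
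by dominated convergence. Divide (8) by $s$ and use (1). This gives
$$w(G(Z))\le\int w\big(DG(x)Z\big)\,d\gamma(x)\le V(G).$$

For general $G$, take cutoffs $0\le\chi_\rho\le1$ that tend to $1$, with $|\nabla\chi_\rho|\le1/\rho$. Then $\chi_\rho G\to G$ in $L^2(\gamma)$, and $V(\chi_\rho G)\le V(G)+\mathbb E|G(Z)|/\rho$. For a compactly supported map $G$, the mollifications $G_\epsilon$ converge in $L^2(\gamma)$. They satisfy $\limsup V(G_\epsilon)\le V(G)$, by convexity of the norm and continuity of the density $\gamma$. Since $w$ is continuous in $L^2$, the inequality follows.

If $G=\nabla\varphi$ with $\varphi$ convex, then $DG$ is positive semidefinite, so its nuclear norm is its trace. Integration by parts with the same cutoffs gives $V(G)=\mathbb E\langle G(Z),Z\rangle\le w(G(Z))$. Hence equality holds. ∎

### A.2 Proof of Theorem 3

It suffices to treat $n=d$. First let $P^*=\sum_{i=1}^Np_i\delta_{a_i}$, with distinct atoms and $p_i>0$. For a probability vector $\lambda$, write $A\lambda=\sum_i\lambda_ia_i$. Maximize
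$$\mathbb E\Big[\langle Z,A\lambda(Z)\rangle-\frac{|A\lambda(Z)|^2}{2L}\Big]$$
over the measurable fields of probability vectors with $\mathbb E\,\lambda(Z)=p$. A maximizer exists by concavity and weak compactness in $L^2$.

The optimal value is a finite concave function of $p$, so it has a supergradient $b$ at the interior point $p$. Consequently, for almost every $z$, the vector $\lambda(z)$ attains
$$\theta(z)=\max_\lambda\Big[\langle z,A\lambda\rangle-\frac{|A\lambda|^2}{2L}-\langle b,\lambda\rangle\Big].$$
The function $\theta$ is the Legendre transform of $x\mapsto|x|^2/(2L)+\min\{\langle b,\lambda\rangle:A\lambda=x\}$, which is $1/L$-strongly convex. So $G=\nabla\theta$ is $L$-Lipschitz. Almost everywhere, $DG$ is symmetric and positive semidefinite, and $G=A\lambda$.

Given $Z$, let $X=a_i$ with probability $\lambda_i(Z)$. Then $X\sim P^*$, and $X=G(Z)$ unless two coordinates of $\lambda(Z)$ are positive. Where $\lambda_i,\lambda_j>0$ with $i\ne j$, optimality gives
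$$\langle z-G(z)/L,\ a_i-a_j\rangle=b_i-b_j .$$
A Lipschitz function has zero gradient almost everywhere on a level set. So $DG\,(a_i-a_j)=L(a_i-a_j)$ almost everywhere on this set, and $\operatorname{tr}DG\ge L$ there. It follows that
$$L\,\mathbb P\big(X\ne G(Z)\big)\le\mathbb E\operatorname{tr}DG(Z)=\mathbb E\langle G(Z),Z\rangle=\mathbb E\langle X,Z\rangle\le w(P^*).$$

For general $P^*$, we may assume $w(P^*)<L$. Take finitely supported $P_k\to P^*$ in quadratic Wasserstein distance, with generators $G_k$ as above. Then $w(P_k)\to w(P^*)$. For large $k$, the variables $G_k(Z)$ lie in a fixed ball with probability bounded below, so $G_k(0)$ is bounded. A subsequence converges locally uniformly to an $L$-Lipschitz map. The bound passes to the limit, because $\mathcal D_{\rm TV}$ is jointly lower semicontinuous under weak convergence. ∎

### A.3 Proofs of Theorem 4 and Corollary 5

We use two facts about maps of locally bounded variation.

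- The absolutely continuous part of the gradient of a scalar function vanishes almost everywhere on the preimage of a Lebesgue-null set (Ambrosio et al., 2000, Proposition 3.92).
- The matrix $dDG/d|DG|$ has rank one almost everywhere with respect to the singular part of $|DG|$ (Alberti, 1993).

Choose a product $E$ of $d$ Lebesgue-null Borel sets with $P^*(E)=1$. Let $G_k:\mathbb R^n\to\mathbb R^d$ be $L_k$-Lipschitz, with TV errors $\varepsilon_k$. Suppose that $L_k\to\infty$ and $L_k\varepsilon_k\to c<\infty$. We must show that $c\ge w(P^*)$.

By the first fact, $DG_k=0$ almost everywhere on $G_k^{-1}(E)$. This set has Gaussian measure at least $1-\varepsilon_k$, so
$$\int\|DG_k\|_{\rm op}\,d\gamma\le L_k\varepsilon_k .$$
The laws of $G_k(Z)$ converge to $P^*$, so they are tight. Together with the Poincaré inequality, this bounds $G_k$ in $BV$ on every ball. A subsequence therefore converges, almost everywhere and in $L^1_{\rm loc}$, to a map $G$ of locally bounded variation with $G_\#\gamma_n=P^*$. By lower semicontinuity,
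$$\int\Big\|\frac{dDG}{d|DG|}\Big\|_{\rm op}\gamma\,d|DG|\le c .$$

Since $G\in E$ almost everywhere, the first fact shows that $DG$ is singular. By the second fact, its density has rank one, so its operator and nuclear norms agree. Theorem 1 gives $c\ge V(G)\ge w(P^*)$. Together with Theorem 3, this proves Theorem 4.

For Corollary 5, the map that sends each $M_i$ to $a_i$ is $1$-Lipschitz. By Kirszbraun's theorem, it extends to a $1$-Lipschitz map on $\mathbb R^d$. Composing a generator with this extension increases neither the Lipschitz constant nor the TV error. Theorem 4 then applies to $\sum_ip_i\delta_{a_i}$. ∎

### A.4 Proofs of Theorem 6 and Corollary 7

**The Brenier map.** We use the following form of Caffarelli's theorem (Caffarelli, 2000; Chewi and Pooladian, 2023). If a smooth positive probability density $p$ on $\mathbb R^d$ satisfies $-\nabla^2\log p\le\sigma^{-2}I$, then the Brenier map from $p$ to $\gamma_d$ is $1/\sigma$-Lipschitz.

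For $\mu_\sigma$, the matrix $-\nabla^2\log p$ equals $\sigma^{-2}I$ minus $\sigma^{-4}$ times a conditional covariance, so the theorem applies. By Legendre duality, the Brenier map from $\gamma_d$ to $\mu_\sigma$ is $T(x)=\sigma x+\nabla\varphi(x)$, with $\varphi$ convex. By (1),
$$\mathbb E\langle\nabla\varphi(Z),Z\rangle=w(\mu_\sigma)-\sigma d\le w(\mu).\tag{9}$$

All subgradients of $\varphi$ lie in $K$. Suppose instead that $\zeta\in\partial\varphi(x_0)\setminus K$, and let $h_K$ be the support function of $K$. There are $\eta>0$ and a nonempty open set of unit vectors $u$ with $\langle\zeta,u\rangle\ge h_K(u)+2\eta$. For $x=x_0+tu$ with $t$ large, monotonicity gives
$$\mathrm{dist}(T(x),K)\ge\langle T(x),u\rangle-h_K(u)\ge\sigma\langle x,u\rangle+2\eta\ge\sigma|x|+\eta .$$
These points fill at least a fixed fraction $c>0$ of every large sphere centered at $0$. On the other hand, $T(Z)\sim\mu_\sigma$, so $\mathrm{dist}(T(Z),K)$ is stochastically dominated by $\sigma|Z|$. Thus $c\,\mathbb P(|Z|\ge\rho)\le\mathbb P(|Z|\ge\rho+\eta/\sigma)$ for all large $\rho$, which is false.

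**Regularization.** Let $q(x)=\Lambda|x|^2/2$ and $\psi=q-(q-\varphi)^{**}$, where $^{**}$ denotes the convex envelope. Expanding the two Legendre transforms gives
$$\psi(x)=\inf_e\big[\chi(x+e)+q(e)\big],\qquad\chi(x)=\sup_e\big[\varphi(x+e)-q(e)\big].$$
The function $\chi$ is convex, and $\psi$ is its Moreau envelope. So $\psi$ is convex and $\nabla\psi$ is $\Lambda$-Lipschitz. Both operations preserve the inequality $f(x+e)\le f(x)+h_K(e)$, so $\nabla\psi$ takes values in $K$.

Let $E=\{\psi>\varphi\}$ and $\varepsilon=\gamma(E)$. Outside $E$ we have $\psi=\varphi$, so $\nabla\psi=\nabla\varphi$ almost everywhere there. At a point of $E$, the convex envelope of the continuous superlinear function $q-\varphi$ lies strictly below that function. The envelope is then affine on an open segment through the point. Hence $\operatorname{tr}\nabla^2\psi\ge\Lambda$ almost everywhere on $E$, and
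$$\Lambda\varepsilon\le\mathbb E\operatorname{tr}\nabla^2\psi(Z)=\mathbb E\langle\nabla\psi(Z),Z\rangle .$$
The right-hand side is at most $W(K)$. By (9) and Cauchy–Schwarz, it is also at most $w(\mu)+\mathrm{diam}(K)\sqrt{d\varepsilon}$.

The map $G=\sigma\,\mathrm{Id}+\nabla\psi$ agrees with $T$ almost everywhere outside $E$, so its TV error is at most $\varepsilon$. This gives the stated bound. Moreover, $G$ is the gradient of a convex function with Hessian between $\sigma I$ and $L_2I$. Thus $F=G^{-1}$ is $(1/\sigma,L_2)$-bi-Lipschitz and $1/L_2$-strongly monotone.

**Depth.** Let $t_j=(2^j-1)/L_2$ and $F_j=F+t_j\,\mathrm{Id}$, so that $F_0=F$. Each $F_j$ is a bijection with $\mathrm{Lip}(F_j^{-1})\le L_2/2^j$. Hence
$$F_j\circ F_{j+1}^{-1}=\mathrm{Id}-\frac{2^j}{L_2}\,F_{j+1}^{-1}$$
is a residual block with a $\frac12$-Lipschitz branch. For $k=\lceil\log_2(1+2L_2/\sigma)\rceil$ we have $t_k\ge2/\sigma$. So $F_k=t_k(\mathrm{Id}+F/t_k)$ is a scalar multiple of one more such block. This proves Theorem 6.

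**Narrow mixtures.** The upper bounds in Corollary 7 follow from Theorem 6. For the lower bounds, let $\rho=\sigma(\sqrt d+2\sqrt{\log L_2})$, which tends to $0$. Gaussian concentration gives $\mathbb P(\sigma|Z|>\rho)\le L_2^{-2}$.

Consider the map that collapses the ball of radius $\rho$ around each atom of $\mu$ to its center. Its Lipschitz constant is at most some $\kappa\to1$, and it extends to $\mathbb R^d$ by Kirszbraun's theorem. Composing generators with this extension gives
$$\mathcal E_n(\mu,\kappa L_2)\le\mathcal E_n(\mu_\sigma,L_2)+L_2^{-2}.$$
Theorem 4 and the inequality $\mathcal E_n\le\mathcal E_{\rm flow}$ complete the proof. ∎
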